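\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\Cg}{\mathsf{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Gaussian Broadcast Channel with Degraded Message Sets and In-Band Conference: Capacity at High SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a broadcast channel with degraded message sets, the receiver that decodes all messages can help the other one. If the help travels on a separate link, superposition coding with decode-and-forward is known to be optimal for every channel, even when the link may be absent. We show that this fails when the help is sent over the channel itself. For the resulting scalar Gaussian relay broadcast channel, with any nonsingular noise covariance, we determine the whole capacity region to within $2\,\mathrm{SNR}^{-1/3}$ nats per message. Here SNR is the smaller of the source and helper powers, divided by the noise variance of the helped receiver. At high SNR the same region is approached by codes that tolerate the absence of the helper, provided that a large enough constant part of the common rate may then be lost. At any positive powers, decode-and-forward is optimal only if the channel is physically degraded or the capacity region is the trivial triangle. On discrete memoryless channels it can lose a factor arbitrarily close to two, and never more.
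\end{abstract}

\section{Introduction}

A receiver that has decoded a message can pass it on to a neighbor with a worse channel. In a wireless network it often does so in the band of the original transmission, and the source may not know whether the help arrives. One would like to find the best code for this situation without assuming physical degradedness, which already fails for two Gaussian receivers with independent noises.

For degraded message sets the answer is known when the help uses a separate link. K\"orner and Marton \cite{KM} solved the broadcast channel (BC) without a link, and Steinberg \cite{S15} added a reliable link. Itzhak and Steinberg \cite{IS} allowed the link to be absent, removing the degradedness assumption of \cite{HS}. In these cooperative models superposition coding with decode-and-forward (DF) is optimal, and only the marginal channels matter. Further regimes in which DF is optimal over a separate link appear in \cite{S25,LSW}.

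In-band help gives the partially cooperative relay broadcast channel (RBC). Liang and Veeravalli \cite{LV} solved the physically degraded case and gave bounds for independent Gaussian noises. Liang and Kramer \cite{LK} gave inner and outer bounds for degraded message sets, and capacity for several special classes. To our knowledge it has remained open whether DF is optimal for the RBC with degraded message sets, even in the scalar Gaussian case.

In this work we show that it is not, and we find the Gaussian capacity region up to a gap that vanishes as both powers grow. The region is the DF region with one change. In the tradeoff between the common and private rates, the noise of the helper is replaced by the smaller noise of a receiver that sees \emph{both} outputs. This happens although the helped receiver never transmits. We also treat a helper that may be absent, under a lower bound on the rate that depends on it, and we characterize exactly when DF is optimal. The exact region at finite SNR remains open in general.

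Our code lets the helper create, in the air, the signal that a source with noiseless feedback would send. The noise recursions are those of the Schalkwijk--Kailath scheme \cite{SK}, in the form of \cite{Elia}. Actual feedback is known to enlarge the Gaussian BC region \cite{OL,Bh}, and to attain the full-cooperation sum rate at high SNR \cite{GLSW}. Cancellation by a relay is known as interference neutralization \cite{MDFT}, and causal linear relaying was studied in \cite{EMZ}. The converse follows the enhancement argument of \cite{OL,LV}. The new ingredient is a code that meets this converse asymptotically, with no feedback link. Section II defines the model, Section III states the results, and Section IV contains the proofs.

\section{System Model and Definitions}

Rates are in nats, $\Cg(x)=\frac12\log(1+x)$ and $[x]^+=\max\{x,0\}$. The source sends $X$ and decoder 1, the helper, sends $X_1$. After normalizing the gains,
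\begin{equation}
Y_1=X+Z_1,\qquad Y_2=X+X_1+Z_2 .
\end{equation}
If the conference is absent, $Y_2=X+Z_2$ instead. Only decoder 2 knows which case holds. The noise pairs are i.i.d.\ zero-mean Gaussian, with variances $N_1,N_2$ and covariance $\kappa$, where $\kappa^2<N_1N_2$. We use the three messages of \cite{IS}: a common message $M_0$, a residual common message $M_0'$ and a private message $M_1$.

\textbf{Definition 1.} An $(n,R_0,R_0',R_1)$ code has independent uniform messages of these rates, an encoder $X^n=f(M_0,M_0',M_1)$, conference mappings $X_{1,i}=\phi_i(Y_1^{i-1})$, and three decoders. The first recovers all messages from $Y_1^n$. The second recovers $M_0$ from $Y_2^n$ when the conference is absent. The third recovers $(M_0,M_0')$ from $Y_2^n$ when it is present. For given $P,Q>0$ the inputs satisfy
\[
\sum_{i=1}^n\E X_i^2\le nP,\qquad \sum_{i=1}^n\E X_{1,i}^2\le nQ .
\]
The capacity region $\cC$ is the closure of the set of triples for which all three average error probabilities can be made to vanish.

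Write $R_c=R_0+R_0'$. The pairs $(R_c,R_1)$ with $(0,R_c,R_1)\in\cC$ form the capacity region $\cC_{RBC}$ of the RBC with degraded message sets, whose helper is always present.

Bits of one message can carry bits of a message that is required less often. So if $(\rho_0,\rho_0',\rho_1)\in\cC$, then $\cC$ contains every nonnegative triple with
\begin{equation}\label{eq:transfer}
R_0\le\rho_0,\quad R_c\le\rho_0+\rho_0',\quad R_c+R_1\le\rho_0+\rho_0'+\rho_1 .
\end{equation}

If $N_1\ge N_2$, a point-to-point code shows that $\cC$ is given by $R_c+R_1\le\Cg(P/N_1)$. We therefore assume
\[
\delta\triangleq N_2-N_1>0 .
\]
Let $D=Z_2-Z_1$, let $\Delta$ be its variance, and put
\[
\lambda_1=\frac{N_2-\kappa}{\Delta},\quad \lambda_2=\frac{N_1-\kappa}{\Delta},\quad Z_*=\lambda_1Z_1+\lambda_2Z_2 .
\]
Then $\lambda_1+\lambda_2=1$ and $\lambda_1>|\lambda_2|$. The noise $Z_*$ is independent of $D$, and
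\begin{equation}\label{eq:noise}
Z_1=Z_*-\lambda_2D,\qquad Z_2=Z_*+\lambda_1D .
\end{equation}
Its variance is
\[
N_*=\frac{N_1N_2-\kappa^2}{\Delta}=N_1-\lambda_2^2\Delta=N_2-\lambda_1^2\Delta .
\]
For independent noises, $1/N_*=1/N_1+1/N_2$. The channel is physically degraded exactly when $\kappa=N_1$, that is, when $N_*=N_1$.

\section{Capacity Region for the BC with Degraded Message Sets and In-Band Conference}

Put $T(\beta)=P+Q+N_2+2\sqrt{(1-\beta)PQ}$. For $N>0$ let $\cR(N)$ be the set of nonnegative pairs $(R_c,R_1)$ such that, for some $\beta\in[0,1]$,
\begin{subequations}\label{eq:RN}
\begin{align}
R_c&\le\frac12\log\frac{T(\beta)}{N_2+(e^{2R_1}-1)N},\label{eq:RNa}\\
R_c+R_1&\le\Cg(\beta P/N_1).\label{eq:RNb}
\end{align}
\end{subequations}
Let $\cR^o$ be the set of nonnegative triples with $(R_0+R_0',R_1)\in\cR(N_*)$.

For $A\ge1$ with $|\lambda_2|A<\lambda_1$, put
\[
t=A^2-1,\quad \tilde N=N_2+tN_*,\quad s=\frac{tN_1\lambda_1^2}{\lambda_1^2-\lambda_2^2A^2}.
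\]
Let $\cR^i$ be the set of nonnegative triples satisfying
\begin{subequations}\label{eq:Ri}
\begin{align}
R_0&\le\Cg\Big(\frac{P_0}{P_0'+a'^2+S+N_2}\Big),\label{eq:Ria}\\
R_0&\le\Cg\Big(\frac{P_0+(a+b)^2}{P_0'+(a'+b')^2+s+N_2}\Big),\label{eq:Rib}\\
R_0'&\le\Cg\Big(\frac{P_0'}{A^2N_1}\Big),\label{eq:Ric}\\
R_0'&\le\Cg\Big(\frac{P_0'+(a'+b')^2}{\tilde N}\Big),\label{eq:Rid}\\
R_1&\le\Cg\Big(\frac{tS}{S+tN_1}\Big),\label{eq:Rie}
\end{align}
\end{subequations}
for some such $A$, some $S>0$, and some nonnegative $P_0,P_0',a,a',b,b'$ with
\begin{equation}\label{eq:power}
P_0+a^2+P_0'+a'^2+S\le P,\quad b^2+b'^2+S+s\le Q .
\end{equation}

\begin{thm}\label{thm:main}
We have $\cR^i\subseteq\cC\subseteq\cR^o$. Moreover:

(a) Let $\epsilon=(N_2/\min\{P,Q\})^{1/3}$. If $(R_c,R_1)\in\cR(N_*)$, then
\[
\big([R_c-2\epsilon]^+,[R_1-2\epsilon]^+\big)\in\cC_{RBC}.
\]

(b) Let $0<\epsilon\le\frac14$ and $\min\{P,Q\}\ge N_2^2/(N_1\epsilon^4)$. If $(R_0,R_0',R_1)\in\cR^o$ and $R_0'\ge\Cg\big(N_2/(N_1\epsilon^3)\big)$, then
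\[
\big([R_0-3\epsilon]^+,R_0'-3\epsilon,[R_1-3\epsilon]^+\big)\in\cC .
\]
\end{thm}

\emph{Outline of the proof:} The private message is sent in a chain of blocks. Decoding one block leaves the helper with a noisy copy of the next, and it transmits the negative of that copy. Decoder 2 then receives no private signal, only filtered noise of decoder 1. It predicts part of this noise from its own past outputs, and is left with the variance $\tilde N$ that appears in the converse.

The following cases put the theorem in context.

Case 1. \emph{Reliable conference} ($R_0=0$). Part (a) determines $\cC_{RBC}$ with a gap that does not depend on $N_1$ or $\kappa$. The converse also holds when both outputs are fed back to the source, so such feedback adds at most $2\epsilon$ to each rate.

Case 2. \emph{Unreliable conference.} The threshold on $R_0'$ in part (b) does not depend on $P$ or $Q$. At high SNR, all but a constant part of the common rate can thus be guaranteed at almost no cost. Some threshold is needed, because for $R_0'=0$ the model reduces to the BC without a helper.

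Case 3. \emph{Decode-and-forward.} On any memoryless RBC $p(y_1,y_2|x,x_1)$, superposition coding with DF achieves \cite{LV,LK} the set $\cR^{DF}$ of pairs satisfying
\begin{subequations}\label{eq:DF}
\begin{align}
R_c&\le I(UX_1;Y_2),\\
R_c+R_1&\le I(X;Y_1|X_1),\\
R_c+R_1&\le I(UX_1;Y_2)+I(X;Y_1|UX_1)
\end{align}
\end{subequations}
for some $p(u,x,x_1)$ that meets the input constraints. The next two theorems compare this region with capacity.

\begin{thm}\label{thm:df}
For the Gaussian channel, $\cR^{DF}=\cR(N_1)$. This region equals $\cC_{RBC}$ if and only if
\[
\kappa=N_1\qquad\text{or}\qquad P/N_1\le(P+Q)/N_2 .
\]
In the second case it is the triangle $R_c+R_1\le\Cg(P/N_1)$.

If $\kappa\ne N_1$, then at every point of $\cR^{DF}$ with $R_c,R_1>0$ and $R_c+R_1<\Cg(P/N_1)$, the rate $R_c$ can be strictly increased within $\cC_{RBC}$ while $R_1$ is kept fixed.
\end{thm}

\begin{thm}\label{thm:dm}
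For every discrete memoryless RBC with degraded message sets, $\cC_{RBC}\subseteq2\,\cR^{DF}$. No smaller constant holds for all channels.
\end{thm}

\textbf{Example.} Take independent noises with $N_2=2N_1$, so that $N_*=\frac23N_1$, and let $R_1$ be one bit. Let $P,Q\to\infty$ with $Q/P\to0$. The best common rate of DF is $\frac12\log\frac{P}{5N_1}+o(1)$, as if there were no helper. By Theorem \ref{thm:main}, the optimum is $\frac12\log\frac{P}{4N_1}$, up to $o(1)$ in both rates. A helper with a vanishing share of the power is thus worth almost $1$ dB.

\section{Proofs}

We first compare $\cR^i$ with $\cR^o$. The converse and the direct part follow, and then the proofs of Theorems \ref{thm:df} and \ref{thm:dm}.

\subsection{The Gap between the Bounds}

Fix $(R_c,R_1)\in\cR(N_*)$ with parameter $\beta$, and write $T=T(\beta)$. For $0<\epsilon\le\frac14$ choose
\begin{equation}\label{eq:choice}
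S=\frac{N_2}{\epsilon^2},\qquad t=\min\Big\{e^{2R_1}-1,\ \frac{\delta}{N_1-N_*+\epsilon N_1}\Big\}.
\end{equation}
Let $A=\sqrt{1+t}$ and $d=R_1-\log A\ge0$.

\begin{lem}\label{lem:gap}
With this choice $|\lambda_2|A<\lambda_1$ and $s\le\epsilon S$, and the right side of \eqref{eq:Rie} is at least $\log A-\epsilon/2$. For $0<\theta\le1$ put
\[
r(\theta)=\min\Big\{\Cg\Big(\frac{\theta\beta P}{A^2N_1}\Big),\ \Cg\Big(\frac{\theta(T-N_2)}{\tilde N}\Big)\Big\}
\]
and $\xi(\theta)=\frac\epsilon2-\frac12\log\theta$. Then $r(\theta)\ge R_c+d-\xi(\theta)$.
\end{lem}

\begin{proof}
We have
\begin{equation}\label{eq:key}
(\lambda_1^2-\lambda_2^2A^2)\Delta=\tilde N-A^2N_1=\delta-t(N_1-N_*).
\end{equation}
By \eqref{eq:choice} this quantity is positive and at least $\epsilon tN_1$, with equality if $d>0$. Hence $|\lambda_2|A<\lambda_1$ and
\[
tN_1\le s\le\lambda_1^2\Delta/\epsilon\le N_2/\epsilon=\epsilon S .
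\]
The right side of \eqref{eq:Rie} is therefore at least $\Cg(t/(1+\epsilon))\ge\log A-\epsilon/2$.

Since $A\ge1$ and $\tilde N\ge N_2$,
\[
r(\theta)\ge\min\Big\{\frac12\log\frac{\beta P+N_1}{A^2N_1},\ \frac12\log\frac{T}{\tilde N}\Big\}+\frac12\log\theta .
\]
The first term in the minimum is at least $R_c+d$, by \eqref{eq:RNb}. If $d=0$, so is the second, by \eqref{eq:RNa}. If $d>0$, then \eqref{eq:key} gives $\tilde N\le(1+\epsilon)A^2N_1$. As $T\ge\beta P+N_1$, the second term is then at least the first minus $\epsilon/2$.
\end{proof}

Consequently, if $\rho_0+\rho_0'\ge r(\theta)$ and $\rho_1$ is the right side of \eqref{eq:Rie}, then
\begin{equation}\label{eq:sums}
\begin{aligned}
\rho_0+\rho_0'&\ge R_c-\xi(\theta),\\
\rho_0+\rho_0'+\rho_1&\ge R_c+R_1-\xi(\theta)-\epsilon/2 .
\end{aligned}
\end{equation}

\emph{Part (a).} If $R_c\le2\epsilon$, a point-to-point code for decoder 1 suffices. So assume $R_c>2\epsilon$.

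Suppose first that $\epsilon\le\frac14$. Take $\theta=1-\epsilon-\epsilon^2$, $P_0=a=b=0$, and
\[
P_0'=\theta\beta P,\quad a'^2=\theta(1-\beta)P,\quad b'^2=\theta Q .
\]
Here $S=\epsilon\min\{P,Q\}$ and $s\le\epsilon S$, so \eqref{eq:power} holds. Also $P_0'+(a'+b')^2=\theta(T-N_2)$, so \eqref{eq:Ric} and \eqref{eq:Rid} allow $\rho_0'=r(\theta)$. Finally
\[
\xi(\theta)\le\frac\epsilon2+\frac{1-\theta}{2\theta}<2\epsilon .
\]
The claim follows from \eqref{eq:sums} and \eqref{eq:transfer}.

Now suppose that $\epsilon>\frac14$. By \eqref{eq:RN}, both $e^{2R_c}N_2$ and $e^{2R_c}(e^{2R_1}-1)N_1$ are at most $T$. Thus $(R_c-\frac12\log2,R_1)$ lies in $\cR(N_1)$, which DF achieves (Section IV-D). Since $\frac12\log2<2\epsilon$, the claim holds here too.

\emph{Part (b).} Take
\[
P_0'=\frac{N_2}{\epsilon^3},\qquad a'=0,\qquad P_0'+b'^2=\frac{\tilde N}{A^2N_1}P_0' .
\]
This is possible by \eqref{eq:key}. The bounds \eqref{eq:Ric} and \eqref{eq:Rid} then have the same value $\rho_0'$, and
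\[
\rho_0'\le\Cg\big(N_2/(N_1\epsilon^3)\big)\le R_0' .
\]
With $\theta_0=1-\epsilon-2\epsilon^2$, take
\[
P_0=\theta_0\beta P,\quad a^2=\theta_0(1-\beta)P,\quad b^2=\theta_0Q .
\]
Since $\tilde N\le A^2N_2$, we have $P_0'+b'^2\le\epsilon\min\{P,Q\}$. Each of $S+s$, $S+N_2$ and $s+N_2$ is at most $2S=2\epsilon P_0'$. Hence \eqref{eq:power} holds. With $\theta=\theta_0/(1+2\epsilon)$, the bounds \eqref{eq:Ria} and \eqref{eq:Rib} allow
\[
\rho_0=\min\Big\{\Cg\Big(\frac{\theta\beta P}{P_0'}\Big),\ \Cg\Big(\frac{\theta(T-N_2)}{P_0'+b'^2}\Big)\Big\}.
\]
Apply $\Cg(x)+\Cg(y)\ge\Cg(xy)$ to each term and the matching expression for $\rho_0'$. This gives $\rho_0+\rho_0'\ge r(\theta)$. Moreover
\[
\xi(\theta)\le\frac\epsilon2+\epsilon+\frac{1-\theta_0}{2\theta_0}\le2.7\epsilon .
\]
Since $\rho_0'\le R_0'$, \eqref{eq:sums} also gives $\rho_0\ge R_0-\xi(\theta)$. The claim follows from \eqref{eq:transfer}. \hfill$\square$

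\subsection{Converse Part}

Take a sequence of codes with vanishing error probabilities and let the conference be present. Write $M_c=(M_0,M_0')$ and $\hat X_i=\E[X_i|Y_1^{i-1}]$. Define $\beta\in[0,1]$ by
\[
\sum_i\E(X_i-\hat X_i)^2=n\beta P,
\]
so that $\sum_i\E\hat X_i^2\le n(1-\beta)P$. As $X_{1,i}$ is a function of $Y_1^{i-1}$, we have $\E X_iX_{1,i}=\E\hat X_iX_{1,i}$. By the Cauchy--Schwarz inequality, the average power of $Y_2$ is at most $T(\beta)$. Therefore
\begin{align}
h(Y_1^n)&\le\tfrac n2\log2\pi e(\beta P+N_1),\label{eq:h1}\\
h(Y_2^n)&\le\tfrac n2\log2\pi eT(\beta).\label{eq:h2}
\end{align}
Fano's inequality, \eqref{eq:h1} and $h(Y_1^n|M_cM_1)\ge nh(Z_1)$ give \eqref{eq:RNb} up to $o(1)$.

Let $\mathcal F_i=(M_c,Y_1^{i-1},Y_2^{i-1})$ and $Y_{*,i}=X_i+Z_{*,i}$. The tuple $\mathcal F_i$ determines $X_{1,i}$. Given $\mathcal F_i$, by \eqref{eq:noise}, the pair $(Y_{1,i},Y_{2,i})$ is in one-to-one correspondence with $(Y_{*,i},D_i)$. Also $D_i$ is independent of $(M_1,\mathcal F_i,Y_{*,i})$. With $r_i=h(Y_{*,i}|\mathcal F_i)-h(Z_*)$, we obtain
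\begin{equation}\label{eq:r}
nR_1-o(n)\le I(M_1;Y_1^nY_2^n|M_c)=\sum_i r_i .
\end{equation}
The conditional entropy power inequality \cite{EK} gives
\begin{align*}
h(Y_{2,i}|M_cY_2^{i-1})&\ge h(Y_{*,i}+\lambda_1D_i|\mathcal F_i)\\
&\ge\tfrac12\log2\pi e\big(N_*e^{2r_i}+N_2-N_*\big).
\end{align*}
The last expression is convex and increasing in $r_i$. Summing over $i$ and using \eqref{eq:r},
\[
\tfrac1nh(Y_2^n|M_c)\ge\tfrac12\log2\pi e\big(N_2+(e^{2R_1}-1)N_*\big)-o(1).
\]
Combine this with \eqref{eq:h2} and $nR_c\le I(M_c;Y_2^n)+o(n)$. The result is \eqref{eq:RNa} with $N=N_*$, up to $o(1)$. Passing to a subsequence along which $\beta$ converges proves $\cC\subseteq\cR^o$. No step changes if $X_i$ also depends on the past outputs. \hfill$\square$

\subsection{Direct Part}

Since $\cC$ is closed, we may assume that $A>1$ and that \eqref{eq:Ri} and \eqref{eq:power} hold strictly. Layers of zero rate carry no message and need not be decoded. Put
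\[
\gamma=A-1/A,\qquad \mu=1/A+\gamma\lambda_2 .
\]
Direct calculation gives $A-\mu=\gamma\lambda_1$ and
\[
1-\mu^2=t(\lambda_1^2-\lambda_2^2A^2)/A^2>0 .
\]
Hence
\begin{equation}\label{eq:stat}
\frac{\gamma^2}{1-A^{-2}}=t,\qquad \frac{\gamma^2\lambda_1^2N_1}{1-\mu^2}=s .
\end{equation}
We use blocks $j=0,1,\dots,B$, each of length $n$. In this subsection a subscript $j$ refers to a block, and variances are per coordinate. The sub-messages $m_j,m_j',l_j$, for $1\le j<B$, have rates $R_0,R_0',R_1$. Set $m_0=m_0'=m_B=m_B'=1$.

\subsubsection*{Codebook Generation}

Draw the following vectors independently, with i.i.d.\ zero-mean Gaussian entries.
\begin{enumerate}
\item For each block $j\ge1$ and index $m$, draw $W_j(m)$ and $U_j(m)$, of variances $1$ and $P_0$.
\item For each block $j\ge1$ and index $m'$, draw $W_j'(m')$ and $U_j'(m')$, of variances $1$ and $P_0'$.
\item For $1\le j<B$ and each index $l$, draw $\Theta_j(l)$, of variance $(1-A^{-2})S$.
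\item Draw one vector $V_B$, of variance $S$.
\end{enumerate}
The private signal is defined backward in time:
\begin{equation}\label{eq:chain}
V_j=\Theta_j(l_j)+V_{j+1}/A,\qquad j=B-1,\dots,1 .
\end{equation}
Each $V_j$ has variance $S$, and $V_{j+1}$ is independent of the codebook $\Theta_j$. We abbreviate $W_j=W_j(m_{j-1})$, $U_j=U_j(m_j)$ and $\Theta_j=\Theta_j(l_j)$, and likewise for the primed codewords.

\subsubsection*{Encoding and decoding scheme}

\textbf{Encoder.} In block $0$ it sends $\eta V_1$, where $\eta^2=N_1/(tN_*)$. In block $j\ge1$ it sends
\[
X_j=aW_j+U_j+a'W_j'+U_j'+V_j .
\]

\textbf{Decoder 1} keeps two noisy copies of $V_j$. It uses $K_j$ for decoding and $L_j$ for cancellation. It is silent in block $0$ and sets $K_1=L_1=Y_{1,0}/\eta$. In block $j\ge1$ it sends
\[
X_{1,j}=bW_j+b'W_j'-L_j ,
\]
using its own decisions. At the end of block $j<B$ it subtracts $aW_j+a'W_j'$ from its output, and then takes four steps.
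\begin{enumerate}
\item It decodes $m_j$ and subtracts $U_j$.
\item It decodes $m_j'$ from the remainder minus $K_j$. It then subtracts $U_j'$ from the remainder, which leaves $Y_j^\circ=V_j+Z_{1,j}$.
\item It decodes $l_j$ from $K_j/A+\gamma Y_j^\circ$.
\item It updates the copies:
\begin{align*}
K_{j+1}&=K_j/A+\gamma Y_j^\circ-A\Theta_j,\\
L_{j+1}&=\mu L_j+\gamma\lambda_1Y_j^\circ-A\Theta_j .
\end{align*}
\end{enumerate}

\textbf{Decoder 2.} If the conference is absent, it decodes $m_1,m_2,\dots$ in turn, each time from $Y_{2,j}-aW_j$. If the conference is present, it makes two passes. In the first it decodes each $m_j$ from blocks $j$ and $j+1$, and then removes all $W_j$ and $U_j$. In the second it decodes each $m_j'$ from blocks $1,\dots,j+1$.

A terminal that would exceed its total energy budget stays silent from then on.

\subsubsection*{Error Probability Analysis}

Consider the system in which no terminal is silenced and every decision is replaced, once made, by the true message. It agrees with the actual system until the first error or silencing, so it suffices to bound the probabilities of these events in it. Over the random codebooks, its signals are jointly Gaussian and i.i.d.\ across the $n$ coordinates. At each decoding step the codewords of wrong candidates are independent of the observations. By the packing lemma \cite{EK}, a step succeeds with probability tending to one if its rate is below the corresponding mutual information.

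Write $K_j=V_j+F_j$ and $L_j=V_j+E_j$. By \eqref{eq:chain}, $V_{j+1}=A(V_j-\Theta_j)$. Since $1/A+\gamma=\mu+\gamma\lambda_1=A$, the updates become
\begin{equation}\label{eq:rec}
F_{j+1}=F_j/A+\gamma Z_{1,j},\quad E_{j+1}=\mu E_j+\gamma\lambda_1Z_{1,j}.
\end{equation}
Thus $F_j$ and $E_j$ depend only on the noise of earlier blocks. Initially both have variance $tN_*\le tN_1\le s$. By \eqref{eq:stat} and induction,
\[
\operatorname{Var}F_j\le tN_1,\qquad \operatorname{Var}E_j\le s .
\]
The power in each block $j\ge1$ is therefore at most the corresponding left side of \eqref{eq:power}. For large $B$ the slack in \eqref{eq:power} absorbs the energy of block $0$. By the law of large numbers, silencing then has vanishing probability.

\emph{Decoder 1.} In step 1 the noise has variance $P_0'+S+N_1$, so \eqref{eq:Ria} suffices. In step 2 the observation is $U_j'+Z_{1,j}-F_j$. Its noise variance is at most $A^2N_1$, so \eqref{eq:Ric} suffices. In step 3 the observation is
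\[
A\Theta_j+V_{j+1}+F_{j+1}.
\]
The signal variance is $tS$ and the noise variance is at most $S+tN_1$, so \eqref{eq:Rie} suffices.

\emph{Decoder 2, conference absent.} The noise accompanying $U_j$ has variance $P_0'+a'^2+S+N_2$, so \eqref{eq:Ria} suffices.

\emph{Decoder 2, conference present.} The private signal cancels:
\[
Y_{2,j}=(a+b)W_j+U_j+(a'+b')W_j'+U_j'+G_j,
\]
where $G_j=Z_{2,j}-E_j$. In the first pass, the last three terms are noise of variance at most
\[
N^\circ=P_0'+(a'+b')^2+s+N_2 .
\]
The candidate for $m_j$ determines $(U_j,W_{j+1})$, and $W_j$ is known. By the chain rule, the mutual information is at least
\[
\Cg\Big(\frac{P_0}{N^\circ}\Big)+\Cg\Big(\frac{(a+b)^2}{P_0+N^\circ}\Big),
\]
which is the right side of \eqref{eq:Rib}.

For the second pass, use $Z_*=\lambda_1Z_1+\lambda_2Z_2$ to rewrite \eqref{eq:rec} as
\[
E_{j+1}=E_j/A+\gamma Z_{*,j}-\gamma\lambda_2G_j .
\]
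Define $\hat E_1=0$ and $\hat E_{j+1}=\hat E_j/A-\gamma\lambda_2G_j$. Then $\hat E_j$ is a function of $G_1,\dots,G_{j-1}$. The error $\tilde E_j=E_j-\hat E_j$ obeys
\begin{equation}\label{eq:mrc}
\tilde E_{j+1}=\tilde E_j/A+\gamma Z_{*,j}.
\end{equation}
This is the recursion of $F_j$, with $Z_*$ in place of $Z_1$. By \eqref{eq:stat} and the choice of $\eta$, $\operatorname{Var}\tilde E_j=tN_*$ for all $j$. Hence
\[
\tilde G_j\triangleq G_j+\hat E_j=Z_{2,j}-\tilde E_j
\]
has variance $\tilde N$.

When decoder 2 turns to $m_j'$, it knows $W_j'$ and $G_1,\dots,G_{j-1}$. It can therefore form $U_j'+\tilde G_j$. Given also $U_j'$, its observations determine $G_j$, hence $\hat E_{j+1}$, and hence
\[
(a'+b')W_{j+1}'+U_{j+1}'+\tilde G_{j+1}.
\]
By the chain rule, the mutual information between $(U_j',W_{j+1}')$ and the observations is at least
\[
\Cg\Big(\frac{P_0'}{\tilde N}\Big)+\Cg\Big(\frac{(a'+b')^2}{P_0'+\tilde N}\Big),
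\]
which is the right side of \eqref{eq:Rid}.

For fixed $B$, the sum of the three error probabilities, averaged over the codebooks, tends to zero as $n\to\infty$. So one codebook is good for all three decoders. The rates are scaled by $(B-1)/(B+1)$, and letting $B\to\infty$ gives $\cR^i\subseteq\cC$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:df}}

The region \eqref{eq:DF} depends only on the two marginal channels, so it does not change with $\kappa$. For $\kappa=N_1$ the converse bounds it by $\cR(N_1)$.

For the reverse inclusion, take a pair in $\cR(N_1)$ with parameter $\beta$, and put
\[
\alpha P=(e^{2R_1}-1)N_1,\qquad c=\sqrt{(1-\beta)P/Q}.
\]
By \eqref{eq:RNb}, $\alpha\le\beta$. Let $X=cX_1+U+V$, where $X_1,U,V$ are independent Gaussians of variances $Q$, $(\beta-\alpha)P$ and $\alpha P$. Substitution shows that the pair satisfies \eqref{eq:DF}. Hence $\cR^{DF}=\cR(N_1)$.

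If $\kappa=N_1$, this region meets the converse. If $P/N_1\le(P+Q)/N_2$, then $\beta=1$ gives the whole triangle, which contains $\cR(N_*)$.

Now let $\kappa\ne N_1$, $R_c,R_1>0$ and $R_c+R_1<\Cg(P/N_1)$. Then $0<\alpha<\beta$. Write $N_\alpha=\alpha P+N_1$ and $N_\beta=\beta P+N_1$. Group the channel uses in pairs, so that all signals below lie in $\mathbb R^2$. The helper chooses a vector $W$ from its earlier pairs and sends
\[
X_1=W+H(Y_1-cW),\qquad H=\begin{pmatrix}0&0\\ \tau&0\end{pmatrix}.
\]
This rule is strictly causal. It defines a memoryless RBC with inputs $(X,W)$, to which we apply \eqref{eq:DF}. As before, a terminal stops if it would exceed its energy budget.

Let $X=cW+U+V$, with independent Gaussian vectors of covariances $K_W,K_U,K_V$. Put $\hat Y=U+V+Z_1$. Then
\[
Y_2=(1+c)W+(I+H)\hat Y+D .
\]
Define
\[
\Gamma=\operatorname{Cov}\big(Z_1+(I-H)D\big)-N_1I
=\begin{pmatrix}\delta&-\tau\lambda_1\Delta\\-\tau\lambda_1\Delta&\delta+\tau^2\Delta\end{pmatrix}.
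\]
Since $\delta=(\lambda_1^2-\lambda_2^2)\Delta$,
\begin{equation}\label{eq:det}
\det\Gamma=\delta^2-\tau^2(N_1-\kappa)^2 .
\end{equation}
Determine $K_V$, $K_U$ and $K_W$, in this order, by
\begin{align*}
K_V+N_1I&=N_\alpha\Gamma/\sqrt{\det\Gamma},\\
\operatorname{Cov}\hat Y&=N_\beta(I+cH)(I+cH)^{\mathsf T},\\
\operatorname{Cov}Y_2&=T(\beta)I .
\end{align*}
At $\tau=0$ they equal $\alpha PI$, $(\beta-\alpha)PI$ and $QI$. They are therefore positive definite for some $\tau\ne0$, which we fix, and they remain so when $\beta$ is changed slightly.

We check the powers. The diagonal entries of $\operatorname{Cov}((I+H)\hat Y+D)$ are $N_\beta+\delta$ and $N_\beta+\delta+(1+c)^2\tau^2N_\beta$. Also $T(\beta)=(1+c)^2Q+N_\beta+\delta$. So the diagonal entries of $K_W$ are $Q$ and $Q-\tau^2N_\beta$. The helper therefore uses power $Q$ in each slot. The source uses $c^2Q+\beta P=P$ in the first slot and
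\[
c^2(Q-\tau^2N_\beta)+\beta P+c^2\tau^2N_\beta=P
\]
in the second.

Given $(U,W)$, multiply $Y_2$ by $(I+H)^{-1}=I-H$, whose determinant is one. The result has covariance
\[
K_V+N_1I+\Gamma=\big(1+N_\alpha/\sqrt{\det\Gamma}\big)\Gamma .
\]
Per channel use we thus have
\begin{align*}
\tfrac12I(X;Y_1|UW)&=R_1,\\
\tfrac12I(X;Y_1|W)&=\Cg(\beta P/N_1),\\
\tfrac12I(UW;Y_2)&=\frac12\log\frac{T(\beta)}{N_\alpha+\sqrt{\det\Gamma}} .
\end{align*}
By \eqref{eq:det}, the last denominator is strictly less than $N_\alpha+\delta=\alpha P+N_2$. So $\frac12I(UW;Y_2)>R_c$. If $\beta=1$, the sum-rate constraint is also strict, by assumption. If $\beta<1$, a small increase of $\beta$ makes it strict and preserves the other strict inequality. In both cases $R_c$ can be increased.

Finally suppose that $\kappa\ne N_1$ and $P/N_1>(P+Q)/N_2$. At $R_1=0$, the largest $R_c$ in $\cR(N_1)$ lies strictly between $0$ and $\Cg(P/N_1)$. By continuity, the boundary points of $\cR(N_1)$ with small $R_1>0$ satisfy the conditions just used. Hence $\cR^{DF}\ne\cC_{RBC}$. \hfill$\square$

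\subsection{Proof of Theorem \ref{thm:dm}}

By the cut-set argument, an achievable pair satisfies $R_c\le I(XX_1;Y_2)$ and $R_c+R_1\le I(X;Y_1|X_1)$ for some input law. The choices $U=X$ and $U$ constant show that $(R_c,0)$ and $(0,R_1)$ lie in $\cR^{DF}$. That region is convex, since a time-sharing variable can be included in $U$. It therefore contains $(R_c/2,R_1/2)$.

For sharpness, let $X=(X_a,X_b)$ be two bits, let $X_1$ be one bit, and let $Z$ be a fair noise bit. The outputs are
\[
Y_1=(X_a,\ X_b\oplus Z),\qquad Y_2=(Z,\ \tilde Y).
\]
Here $\tilde Y=X_a\oplus X_1$ with probability $p\in(0,1)$, and otherwise $\tilde Y$ is erased, independently of everything else. We now measure rates in bits.

Send both messages uncoded on $X_a^n$. Let $u_2,\dots,u_n$ be an erasure-channel codeword for the common message, and set
\[
X_{b,i}=X_{a,i+1}\oplus u_{i+1},\qquad X_{1,i+1}=X_{b,i}\oplus Z_i .
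\]
The helper only repeats the second component of its last output. Then
\[
X_{a,i+1}\oplus X_{1,i+1}=u_{i+1}\oplus Z_i,
\]
and decoder 2 knows $Z_i$. So all pairs with $R_c\le p$ and $R_c+R_1\le1$ lie in $\cC_{RBC}$. By the cut-set bound no others do.

For DF, put $\omega=H(X_a|UX_1)$. Then $I(X;Y_1|UX_1)=\omega$ and $I(UX_1;Y_2)\le p(1-\omega)$. By \eqref{eq:DF},
\begin{align*}
\frac{R_c}{p}+R_1&=\frac{1-p}{p}R_c+(R_c+R_1)\\
&\le(1-p)(1-\omega)+p(1-\omega)+\omega=1 .
\end{align*}
At the point $(p,1-p)\in\cC_{RBC}$ the left side equals $2-p$. Letting $p\to0$ completes the proof. \hfill$\square$

\end{document}
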